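\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\boxit}[1]{\begin{center}\fbox{\begin{minipage}{.92\columnwidth}#1\end{minipage}}\end{center}}

\title{Fast Learning in Infinite Games with Predictable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We use predictable sequences to obtain fast uncoupled dynamics for games with arbitrary action sets. First, we show that in a $k$-player general-sum binary game of Littlestone dimension $d$, every player can have regret $\cO(kd\log^{3/2}T)$. This removes the polynomial dependence on $T$ from the $\tilde\cO(d^{3/4}T^{1/4})$ bound of Daskalakis and Golowich \cite{DG}. Next, we treat real-valued zero-sum games with sequential fat-shattering dimension $d_\alpha$, and obtain regret $\sup_\alpha \alpha\min\{T,d_\alpha\}$ up to logarithmic factors. Finally, we prove a matching lower bound for deterministic dynamics. In particular, when $d_\alpha\le\alpha^{-r}$ with $r\ge1$, the optimal rate of convergence to the minimax equilibrium is $T^{-1/r}$ up to logarithms.
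\end{abstract}

\section{Introduction}

A player who faces other learners can have much smaller regret than a player who faces an adversary. This was discovered for zero-sum matrix games by Daskalakis, Deckelbaum and Kim \cite{DDK}. Rakhlin and Sridharan \cite{RS} gave a simple explanation. If each player uses the last loss as a prediction of the next, then her prediction errors are caused by the movement of her opponent, and the opponent's regret bound contains negative terms that pay for this movement. The idea led to regret $T^{1/4}$ in finite general-sum games \cite{SALS}, and then to polylogarithmic regret \cite{DFG,AFKLLS,SPF}. These bounds grow with the number of actions.

Against an adversary, the number of actions is not the right parameter. Regret is governed by the Littlestone dimension for binary losses \cite{Lit,BPS} and by the sequential fat-shattering dimension for real-valued losses \cite{RST}. Both can be finite when the action set has no finite uniform cover. How fast can players learn when only these dimensions are bounded? Daskalakis and Golowich \cite{DG} studied this question and proved a bound of $\tilde\cO(d^{3/4}T^{1/4})$ for binary games of Littlestone dimension $d$ with a fixed number of players. To our knowledge this is the best bound available. It leaves open whether the polylogarithmic rates of finite games persist, and what the rate is for real-valued games.

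We first show that the polylogarithmic rates do persist, with linear dependence on $d$. Each player runs optimistic Exponential Weights over the trajectories of a slowly moving Markov chain of mixed strategies.

Second, we determine the rate for real-valued zero-sum games up to logarithmic factors. Here we construct, for each player, a seminorm on mixed strategies that accounts for all scales at once. The payoff turns out to be smooth with respect to these two seminorms, and so the cancellation of \cite{RS} applies. The upper bound extends to general-sum games under a two-sided complexity assumption.

Our third result is the lower bound. It holds even if the players share all their observations and compute with exact real numbers.

\section{Online Learning with Predictable Losses}

There are $k\ge2$ players and $T\ge2$ rounds. Player $i$ has an arbitrary action set $X_i$ and a loss $\phi_i:X_1\times\dots\times X_k\to[0,1]$. We write $\Delta(X)$ for the finitely supported distributions on $X$, and extend functions linearly to finitely supported signed measures. On round $t$, player $i$ chooses $p_{i,t}\in\Delta(X_i)$ and then observes only the function $\ell_{i,t}=\phi_i(\cdot,p_{-i,t})$. She knows $k$, $T$, and a class $\cL_i\subseteq[0,1]^{X_i}$ that contains all the sections $\phi_i(\cdot,x_{-i})$. If she knows $\phi_i$, she may take $\cL_i$ to be the set of these sections. For an unknown matrix game she may take the whole cube.

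We drop the index $i$ when discussing one player, set $\ell_0=0$, and write
$$\Reg[a,b]=\sum_{t=a}^b\ell_t(p_t)-\inf_{x\in X}\sum_{t=a}^b\ell_t(x),\qquad \Reg=\max_{n\le T}\Reg[1,n].$$
If $\Reg\le\epsilon T$ for all players, then the average of the product distributions played is an $\epsilon$-approximate coarse correlated equilibrium. In a two-player zero-sum game, meaning that $\phi_1+\phi_2$ is constant, the average strategies then have duality gap at most $2\epsilon$.

We start from the entropic case of \cite[Lemma 1]{RS}.

\begin{lemma}[\cite{RS}]\label{lem:RS}
Let $\pi$ be a positive distribution on a finite set $\Omega$, let $c_t,\hat c_t\in\mathbb R^\Omega$, and define distributions
$w_t\propto\pi\exp\{-\eta(\sum_{s<t}c_s+\hat c_t)\}$ and $\tilde w_t\propto\pi\exp\{-\eta\sum_{s\le t}c_s\}$. For every $\omega\in\Omega$,
$$\eta\sum_{t=1}^n\big(\langle w_t,c_t\rangle-c_t(\omega)\big)\le\ln\frac1{\pi(\omega)}+\sum_{t=1}^n\Big(\eta\norm{c_t-\hat c_t}_\infty\norm{w_t-\tilde w_t}_1-\tfrac12\norm{w_t-\tilde w_t}_1^2-\tfrac12\norm{w_t-\tilde w_{t-1}}_1^2\Big).$$
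\end{lemma}

We need bounds of this shape on infinite sets. Let $m_t=\norm{p_t-p_{t-1}}$ measure movement in a seminorm dominated by $\norm\cdot_1$. Let $e_t\in[0,2]$ be a measure of the prediction error $\ell_t-\ell_{t-1}$. Given $D\ge1$ and $\eta_0\le1$, we call a method \emph{$D$-optimistic} if, when started on any round $a$ with any step size $\eta\le\eta_0$, it satisfies
\begin{align}\label{eq:rvu}
\eta\,\Reg[a,b]\le D+\eta^2\sum_{t=a}^be_t^2-\frac1{16}\sum_{t=a+1}^bm_t^2
\end{align}
for all $b\le T$ and all losses in $\conv(\cL)$. This is a form of the RVU property of \cite{SALS}.

Inequality \eqref{eq:rvu} bounds the movement as long as regret is not very negative \cite{AFKLLS}. Soleymani, Piliouras and Farina \cite{SPF} proposed that a player with very negative regret should slow down. We implement their idea through restarts, so that it applies to any method satisfying \eqref{eq:rvu}.

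\boxit{{\bf Restart rule.} Start the method on round $a=1$ with $\eta=\eta_0$. After round $t$, if $|\Reg[a,t]|\ge2D/\eta$, then halve $\eta$, set $a=t+1$, and start the method afresh.}

\begin{lemma}\label{lem:restart}
Let $E=\sum_{t=1}^Te_t^2$. A $D$-optimistic method with the restart rule satisfies
$$\Reg\le D/\eta_0+10\sqrt{DE},\qquad\sum_{t=2}^Tm_t^2\le68D\log_2(2T)+16\eta_0^2E.$$
\end{lemma}

Since $E\le4T$, the first bound protects the player against arbitrary opponents. When everybody follows the rule, the second bound controls $E$.

\begin{corollary}\label{cor:game}
Suppose that $e_{i,t}\le H\sum_{j\ne i}m_{j,t}$ for some $H\ge1$, all $i$ and all $t\ge2$. If each player $i$ runs a $D_i$-optimistic method with the restart rule and $\eta_0=1/(6kH)$, then every player has
$$\Reg\le126\,kH\sqrt{\log_2(2T)}\,\max_iD_i.$$
\end{corollary}

\section{Sequential Dimension}

Fix a class $\cL\subseteq[0,1]^X$ and a scale $\alpha\in(0,1]$. Consider a complete binary tree whose internal nodes carry labels $(z,s)\in\cL\times\mathbb R$. A set $V\subseteq X$ \emph{$\alpha$-shatters} the tree if, for each root-to-leaf path, some $x\in V$ has $z(x)\ge s+\alpha/2$ at every right turn and $z(x)\le s-\alpha/2$ at every left turn. Let $d_\alpha(V)$ be the largest depth of such a tree, with $d_\alpha(\emptyset)=-1$.

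The number $d_\alpha=d_\alpha(X)$ is the sequential fat-shattering dimension \cite{RST}. If $\cL$ is $\{0,1\}$-valued, it equals the Littlestone dimension at every scale. We assume throughout that it is finite for all $\alpha>0$. Let $\cG$ denote the closure of $\conv(\cL\cup-\cL)$ in the supremum norm.

The two lemmas of this section collect standard tools. The first supplies the compactness we need. Related minimax theorems appear in \cite{HLM,DG}.

\begin{lemma}\label{lem:compact}
The set $\cG$ is compact for pointwise convergence on $X$. For every nonempty $V\subseteq X$ and every $\gamma:\cL\to[0,1]$,
$$\inf_{\nu\in\Delta(V)}\sup_{z\in\cL}\big(z(\nu)-\gamma(z)\big)=\sup_{\mu\in\Delta(\cL)}\inf_{x\in V}\En_{z\sim\mu}\big[z(x)-\gamma(z)\big].$$
\end{lemma}

The second is a version of Littlestone's algorithm and of the covers built from it \cite{Lit,BPS,RST}. For nonempty $V$ and $z\in\cL$, define
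\begin{gather*}
\gamma_V(z)=\sup\big\{c:\ d_\alpha(\{x\in V:z(x)\ge c\})=d_\alpha(V)\big\}\in[0,1],\\
V_z^+=\{x\in V:z(x)\ge\gamma_V(z)+\alpha\},\qquad V_z^-=\{x\in V:z(x)\le\gamma_V(z)-2\alpha\}.
\end{gather*}
A \emph{predictor} maps each finite sequence of functions $(z_1,\dots,z_t)$ to a number $v_t$. A set of predictors is an \emph{$(\epsilon,n)$-cover} of a class if, for every $x\in X$ and all $z_1,\dots,z_n$ in the class, some predictor in the set has $|v_t-z_t(x)|\le\epsilon$ for all $t\le n$.

\begin{lemma}\label{lem:cover}
Let $M=M_\alpha=\lceil100((d_\alpha+1)/\alpha)^3\rceil$.
\begin{enumerate}
\item[(a)] Both $d_\alpha(V_z^+)$ and $d_\alpha(V_z^-)$ are smaller than $d_\alpha(V)$.
\item[(b)] The class $\cL$ has a $[0,1]$-valued $(2\alpha,n)$-cover of size at most $(5n/\alpha)^{d_\alpha}$.
\item[(c)] For every $\mu\in\Delta(\{\pm1\}\times\cL)$ and $\gamma:\cL\to[0,1]$, there are $M$ pairs $(\sigma_j,z_j)$ in the support of $\mu$ with
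$$\sup_{x\in X}\Big|\En_{(\sigma,z)\sim\mu}\,\sigma\big(z(x)-\gamma(z)\big)-\frac1M\sum_{j=1}^M\sigma_j\big(z_j(x)-\gamma(z_j)\big)\Big|\le5\alpha.$$
\item[(d)] The class $\cG$ has an $(8\alpha,n)$-cover of size at most $(5nM/\alpha)^{d_\alpha}$.
\end{enumerate}
\end{lemma}

\section{General-Sum Games}

It is tempting to apply Lemma~\ref{lem:RS} to a cover, but there are two obstacles. The values of a predictor need not be the losses of any mixed strategy, so a predictor cannot be played. Moreover, a player does not know how her actions affect the others, so she must control her movement in $\norm\cdot_1$.

Fix $\alpha$ and $M=M_\alpha$. Call a nonempty set $W\subseteq X$ \emph{playable} if there is $\nu_W\in\Delta(X)$ with
$$z(\nu_W)\le\gamma_W(z)+7\alpha\qquad\text{for all }z\in\cL.$$
A set that is not playable can be covered by $M$ sets of smaller dimension. Similar dichotomies underlie the proper learners of \cite{GGKM,HLM,DG}. For our purposes it is enough to guess the correct piece at random.

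\begin{lemma}\label{lem:playable}
(a) For every nonempty $V\subseteq X$ there is a finitely supported distribution $Q_V$ on playable subsets of $V$ such that each $x\in V$ belongs to some $W$ with $Q_V(W)\ge M^{d_\alpha(W)-d_\alpha(V)}$.

(b) For every playable $W$ and $\ell\in\conv(\cL)$ there are $z_1,\dots,z_M\in\cL$ such that each $x\in W$ with $\ell(\nu_W)>\ell(x)+14\alpha$ belongs to some $W^-_{z_j}$.
\end{lemma}

The following method is described with rounds numbered from its latest start. The chain serves only as a prior, and the method itself is deterministic.

\boxit{{\bf Prior $\pi$.} Draw $W_1\sim Q_X$. Given $W_t$ and $\ell_t$, let $W_{t+1}=W_t$ with probability $1-1/T$. Otherwise, pick $z$ uniformly from the list that Lemma~\ref{lem:playable}(b) gives for $(W_t,\ell_t)$, and let $V=(W_t)^-_z$. Draw $W_{t+1}\sim Q_V$ if $V\neq\emptyset$, and let $W_{t+1}=W_t$ if $V=\emptyset$.

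\medskip
{\bf Play.} On round $t$, play $p_t=\En_{w_t}[\nu_{W_t}]$, where
$$w_t\ \propto\ \pi\cdot\exp\Big\{-\eta\Big(\sum_{s=1}^{t-1}\ell_s(\nu_{W_s})+\ell_{t-1}(\nu_{W_t})\Big)\Big\}.$$}

The exponent depends only on $W_1,\dots,W_t$, whose law depends only on past losses. Hence $p_t$ is available on round $t$. Note that the prediction evaluates the \emph{previous} loss at the \emph{current} strategy of a trajectory, so a jump of the chain causes no prediction error. This uses the freedom in \cite{RS} to choose any predictable sequence.

\begin{proposition}\label{prop:chain}
With $e_t=\norm{\ell_t-\ell_{t-1}}_\infty$ and $m_t=\norm{p_t-p_{t-1}}_1$, the above method is $D$-optimistic for $D=2+d_\alpha\ln(TM)+14\eta_0\alpha T$.
\end{proposition}

\begin{theorem}\label{thm:general}
Let $\alpha\in[1/T,1]$ and $d\ge1$, and suppose that $d_\alpha\le d$ for every class $\cL_i$. If all players use the above method with the restart rule and $\eta_0=1/(6k)$, then each has
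$$\Reg=\cO\big((kd\log T+\alpha T)\sqrt{\log T}\big).$$
In particular, for binary classes of Littlestone dimension at most $d$, the choice $\alpha=1/T$ gives
$$\Reg=\cO\big(kd\log^{3/2}T\big).$$
In this case, a player who follows the method has regret $\cO(kd\log T+\sqrt{dT\log T})$ against arbitrary opponents.
\end{theorem}

\section{Real-Valued Games}

If $d_\alpha$ grows as $\alpha^{-r}$, Theorem~\ref{thm:general} gives regret $\tilde\cO(T^{r/(r+1)})$. We now improve this by using all scales together. The relevant quantity is
$$\Gamma=\max\Big\{1,\ \sup_{0<\alpha\le1}\alpha\min\{T,d_\alpha\}\Big\}.$$
We assume that each player's class also describes her effect on the others:
\begin{align}\label{eq:twosided}
\phi_i(\cdot,x_{-j})\in\cL_j\qquad\text{for all players }i,j\text{ and all }x_{-j}.
\end{align}
In a two-player game with $\phi_1+\phi_2=c$ this is no restriction. Indeed, we may add to $\cL_j$ the $[0,1]$-valued functions $c-z$ with $z\in\cL_j$. This changes no dimension, since replacing $c-z$ by $z$ in a shattered tree only reflects a threshold and exchanges two subtrees.

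\subsection{Upper Bound}

Let $J=\lceil\log_2T\rceil$ and $\beta_j=2^{-j}$. For a finitely supported signed measure $u$ on $X$, define
\begin{align}\label{eq:norm}
|u|_j=\max\big\{h(u):\ h\in\cG,\ \norm h_\infty\le\beta_j\big\},\qquad\norm u=\max_{0\le j\le J}\frac{|u|_j}{\sqrt{\beta_j}}.
\end{align}
These are seminorms, and $\norm u\le\norm u_1$. The next two lemmas show that $\norm\cdot$ is large enough to make the game smooth and small enough to admit a regularizer of small range.

\begin{lemma}\label{lem:smooth}
Let $(\cG,\norm\cdot)$ and $(\cG',\norm\cdot')$ be built from classes on $X$ and on $Y$. Suppose that $K(\cdot,y)\in\cG$ for all $y\in Y$ and $K(x,\cdot)\in\cG'$ for all $x\in X$. Then for all finitely supported $u,v$ with $\norm u_1\le2$,
$$K(u,v)\le4J\,\big(\norm u^2+1/T\big)^{1/2}\,\norm v'.$$
\end{lemma}

\begin{lemma}\label{lem:reg}
There are a number $B=\cO(\Gamma\log^2T)$ with $B\ge1$ and a function $R:\Delta(X)\to[-B,0]$ such that, for all $p,q\in\Delta(X)$,
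$$R\Big(\frac{p+q}2\Big)\le\frac{R(p)+R(q)}2-\frac14\norm{p-q}^2+\frac BT.$$
\end{lemma}

The proof of Lemma~\ref{lem:smooth} uses the dyadic decomposition behind the equivalence of the $K$- and $J$-methods of real interpolation \cite{BL}. The regularizer comes from Pisier's martingale construction \cite{Pis}, which was brought to online learning in \cite{SST}. We bound its range by chaining with a quadratic offset, as in \cite{RS14}.

\boxit{{\bf Play.} On round $t$, play any $p_t\in\Delta(X)$ that minimizes
$\eta\big(\sum_{s=1}^{t-1}\ell_s(p)+\ell_{t-1}(p)\big)+R(p)$ to within $B/T$.}

\begin{proposition}\label{prop:ftrl}
Let $m_t=\norm{p_t-p_{t-1}}$. Let $e_t$ be the least nonnegative number such that $(\ell_t-\ell_{t-1})(u)\le e_t(\norm u^2+1/T)^{1/2}$ whenever $\norm u_1\le2$. Then $e_t\le2$, and the above method is $(10B+1)$-optimistic.
\end{proposition}

\begin{theorem}\label{thm:real}
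Assume \eqref{eq:twosided}, and let $\Gamma$ be the largest of the values for $\cL_1,\dots,\cL_k$. If all players use the above method with the restart rule and $\eta_0=1/(24kJ)$, then each has
$$\Reg=\cO\big(k\,\Gamma\log^{7/2}T\big).$$
A player who follows the method has regret $\tilde\cO(k\Gamma+\sqrt{\Gamma T})$ against arbitrary opponents.
\end{theorem}

Up to logarithmic factors, the adversarial bound of \cite{RST} and the bound of Theorem~\ref{thm:real} are, respectively,
$$\inf_\alpha\Big\{\alpha T+\int_\alpha^1\sqrt{T\,d_\beta}\,d\beta\Big\}\qquad\text{and}\qquad1+\inf_\alpha\Big\{\alpha T+\int_\alpha^1d_\beta\,d\beta\Big\}.$$
If $d_\alpha\le\alpha^{-r}$, then $\Gamma\le\max\{1,T^{1-1/r}\}$. Regret is thus polylogarithmic for $r\le1$, and it is $o(\sqrt T)$ for every $r<2$.

As an example, let one player choose a $1$-Lipschitz $f:[0,1]\to[0,1]$ and the other a point $y\in[0,1]$. The payoff is $(1+f(y)-\En_Pf)/2$ for an unknown distribution $P$. Here $d_\alpha=\cO(1/\alpha)$. Running a finite-game algorithm on an $\alpha$-net gives a bound of order $1/\alpha+\alpha T\ge\sqrt T$, whereas Theorem~\ref{thm:real} gives $\cO(\log^{7/2}T)$.

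\subsection{Lower Bound}

Lower bounds for the first-order query complexity of matrix games, in terms of the accuracy, were given in \cite{HSEK,KS}. We need a bound that grows with the number of actions at constant accuracy. We obtain it by perturbing the classical game in which the larger number wins, so that each round reveals only one more level.

\begin{proposition}\label{prop:lower}
Let $n\ge1$, $\alpha\in(0,1]$ and $N=(24n^2)^n$. Give each of two players $N$ actions and the class $[0,\alpha]^N$. For any deterministic dynamics, even with shared observations, there is a zero-sum game with losses in $[0,\alpha]$ on which
$$\Reg_1[1,n]+\Reg_2[1,n]\ge\tfrac25\alpha n.$$
\end{proposition}

These classes have $d_\beta\le n\log_2(24n^2)$ for $\beta\le\alpha$, and $d_\beta=0$ for $\beta>\alpha$. Now prescribe any nonincreasing upper bound $\bar d_\beta$ on the dimensions, and any $\alpha$ with $\min\{T,\bar d_\alpha\}\ge5$. Take the largest $n$ with $n\log_2(24n^2)\le\min\{T,\bar d_\alpha\}$. The resulting classes obey the prescribed bound, and some player has
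$$\Reg=\Omega\big(\alpha\min\{T,\bar d_\alpha\}/\log T\big).$$
So Theorem~\ref{thm:real} is tight up to logarithmic factors for every growth rate of the dimension.

For $\bar d_\beta=\beta^{-r}$ we may instead take $n=T$ and $\alpha=(T\log_2(24T^2))^{-1/r}$. The duality gap of the average strategies after $T$ rounds is then at least $2\alpha/5$. Hence, for $r\ge1$, the optimal rate is $T^{-1/r}$ up to logarithms. For $r\ge2$, self-play gives no polynomial improvement over the adversarial rate in the worst case.

\section{Discussion}

The cancellation between prediction errors and movement does not require finitely many actions, and sequential dimension suffices. Our methods are information-theoretic, as are other algorithms for general Littlestone classes, and we make no claim about their running time.

Two gaps remain. For real-valued general-sum games without assumption \eqref{eq:twosided}, we only have the single-scale bound of Theorem~\ref{thm:general}. A change of strategy that barely matters to one player may then matter a great deal to another, and we do not know whether $\Gamma$ is still the right quantity. Also, Proposition~\ref{prop:lower} concerns deterministic dynamics and real-valued payoffs. It does not cover players who choose their mixed strategies at random, nor does it show that linear dependence on $d$ is necessary for binary payoffs.

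\appendix
\section*{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:restart}}]
Number the epochs between restarts by $r=0,1,\dots$. Epoch $r$ has step size $\eta_r=2^{-r}\eta_0$, regret $\rho_r$, and total squared prediction error $E_r$. One round changes the regret of an epoch by at most $1$. Hence
$$|\rho_r|\le2D/\eta_r+1\le3D/\eta_r,$$
and a completed epoch lasts at least $2D/\eta_r\ge2^{r+1}$ rounds. So there are at most $\log_2(2T)$ epochs.

By \eqref{eq:rvu}, the squared movements inside epoch $r$ sum to at most $16(4D+\eta_0^2E_r)$. Each restart adds one more term $m_t^2\le4$. Summing over epochs proves the second claim.

For the first claim, stop at any round $n$, and let $s$ be the epoch containing it. Then $\Reg[1,n]\le\sum_{r\le s}\rho_r$, where $\rho_s$ is computed up to round $n$. Call an epoch $r<s$ positive if it ended with $\rho_r\ge2D/\eta_r$, and negative otherwise. For a positive epoch, \eqref{eq:rvu} gives $2D\le D+\eta_r^2E$, that is, $D/\eta_r\le\sqrt{DE}$. The numbers $1/\eta_r$ grow geometrically, so the positive epochs contribute at most $6\sqrt{DE}$ in total. For the last epoch,
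$$\rho_s\le D/\eta_s+\min\{\eta_sE,\ 2D/\eta_s\}\le D/\eta_s+\sqrt{2DE}.$$
It remains to account for $D/\eta_s$. If $s=0$, it equals $D/\eta_0$. If epoch $s-1$ is positive, it is at most $2\sqrt{DE}$. If epoch $s-1$ is negative, it is cancelled by $\rho_{s-1}\le-2D/\eta_{s-1}=-D/\eta_s$. We drop the other negative epochs and use $6+\sqrt2+2\le10$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:game}}]
Let $D=\max_iD_i$, $L=\log_2(2T)$ and $E=\max_i\sum_te_{i,t}^2$. By Cauchy--Schwarz and Lemma~\ref{lem:restart},
$$E\le4+H^2k\sum_{j=1}^k\sum_{t=2}^Tm_{j,t}^2\le4+68H^2k^2DL+\tfrac49E.$$
Hence $E\le144H^2k^2DL$. Lemma~\ref{lem:restart} now gives $\Reg\le6kHD+120kHD\sqrt L$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compact}}]
Grothendieck's criterion \cite{Gro} states that a bounded set $F\subseteq\ell_\infty(Z)$ is relatively weakly compact if
$\lim_i\lim_jf_i(z_j)=\lim_j\lim_if_i(z_j)$ for all sequences in $F$ and $Z$ for which both sides exist.

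Suppose that the two iterated limits of $z_j(x_i)$ exist and differ, for some $x_i\in X$ and $z_j\in\cL$. After passing to a subsequence, there are $s$ and $\alpha>0$ such that $z_j(x_i)\ge s+\alpha/2$ for $i>j$ and $z_j(x_i)\le s-\alpha/2$ for $i<j$, or the same with the two cases exchanged. Binary search on the even indices $i$, with queries at odd indices $j$, gives $\alpha$-shattered trees of every depth. This contradicts $d_\alpha<\infty$.

Thus both $\cL\subseteq\ell_\infty(X)$ and $\{z\mapsto z(x):x\in V\}\subseteq\ell_\infty(\cL)$ are relatively weakly compact. By the Krein--\v Smulian theorem, the closed convex hull of a relatively weakly compact set is weakly compact. So $\cG$ is weakly compact, and therefore pointwise compact. Likewise, the norm closure $F$ of $\{z\mapsto z(\nu):\nu\in\Delta(V)\}$ is convex and weakly compact.

The function $\En_{z\sim\mu}[f(z)-\gamma(z)]$ on $F\times\Delta(\cL)$ is affine in each argument and weakly continuous in $f$. By the minimax theorem \cite{Sion}, $\min_f$ and $\sup_\mu$ commute. The two sides equal those in the statement, because mixtures are norm dense in $F$.
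\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
(a) The claim for $V_z^+$ follows from the definition of $\gamma_V$. That definition also shows that $\{x\in V:z(x)\ge\gamma_V(z)-\alpha\}$ has dimension $d_\alpha(V)$. If $V_z^-$ had this dimension too, we could join two shattered trees under the root $(z,\gamma_V(z)-3\alpha/2)$. Then $V$ would shatter a tree of depth $d_\alpha(V)+1$.

(b) A predictor is specified by at most $d_\alpha$ triples, each consisting of a time, a sign, and a value in $\alpha\mathbb Z\cap[0,1]$. It keeps a set $V$, initially $X$, and outputs $\gamma_V(z_t)$. At a specified time it outputs the specified value instead, and replaces $V$ by $V^\pm_{z_t}$ according to the sign, provided that this set is nonempty. The number of predictors is at most $(1+2n(1/\alpha+1))^{d_\alpha}\le(5n/\alpha)^{d_\alpha}$.

Given $x$ and a sequence, specify exactly those times at which $x\in V^+_{z_t}\cup V^-_{z_t}$, with the correct sign and a value within $\alpha$ of $z_t(x)$. Then $x$ stays in $V$, so by (a) there are at most $d_\alpha$ such times. At all other times $|\gamma_V(z_t)-z_t(x)|\le2\alpha$.

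(c) Draw $M$ independent pairs from $\mu$. By symmetrization, part (b), and the maximal inequality for finitely many Rademacher sums, the expected supremum is at most
$$4\alpha+2\sqrt{2\ln\big(2(5M/\alpha)^{d_\alpha}\big)/M}.$$
Put $a=(d_\alpha+1)/\alpha\ge1$. The second term is at most $\alpha$ provided that $M\ge8a^2\ln(5Ma)$. This holds because $\ln(5Ma)\le\ln(505a^4)\le7a$.

(d) By (c) with $\gamma=0$, each $h\in\cG$ is uniformly within $6\alpha$ of an average $\frac1M\sum_j\sigma_jz_j$. Fix one such representation for each $h$. Given $h_1,\dots,h_n$, feed the $nM$ functions $z_j$ in order to the predictors of (b), and output the corresponding signed averages.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:playable}}]
(a) We use induction on $d_\alpha(V)$. If $V$ is playable, let $Q_V$ be the point mass at $V$.

Otherwise, Lemma~\ref{lem:compact} gives $\mu\in\Delta(\cL)$ with $\En_\mu[z(x)-\gamma_V(z)]\ge6\alpha$ for all $x\in V$. By Lemma~\ref{lem:cover}(c) there are $z_1,\dots,z_M$ such that $\frac1M\sum_j(z_j(x)-\gamma_V(z_j))\ge\alpha$ for all $x\in V$. So the sets $V_j=V^+_{z_j}$ cover $V$, and each has smaller dimension. In particular, this case cannot occur when $d_\alpha(V)=0$.

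Let $Q_V$ be the average of $Q_{V_j}$ over the nonempty sets $V_j$. Each $x\in V$ lies in some $V_j$, and therefore in some $W$ with
$$Q_V(W)\ge M^{-1}M^{d_\alpha(W)-d_\alpha(V_j)}\ge M^{d_\alpha(W)-d_\alpha(V)}.$$

(b) Write $\ell=\En_{z\sim\mu}z$, and take $z_1,\dots,z_M$ from Lemma~\ref{lem:cover}(c) with $\gamma=\gamma_W$. If $\ell(\nu_W)>\ell(x)+14\alpha$, then playability gives $\En_\mu[\gamma_W(z)-z(x)]>7\alpha$. Hence $\gamma_W(z_j)-z_j(x)>2\alpha$ for some $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:chain}}]
Number the rounds of the run $1,\dots,n$, let $\ell_0$ be the loss preceding it, and fix the losses. Then $\pi$ is a distribution on finitely many trajectories $\omega=(W_1,\dots,W_n)$. As in the analysis of tracking algorithms \cite{HW}, we first exhibit one good trajectory of large prior mass.

Fix $x\in X$. Choose $W_1\ni x$ by Lemma~\ref{lem:playable}(a). Call round $t$ bad if $\ell_t(\nu_{W_t})>\ell_t(x)+14\alpha$. After a round that is not bad, keep $W_{t+1}=W_t$. After a bad round, Lemma~\ref{lem:playable}(b) gives a set $V=(W_t)^-_{z_j}$ that contains $x$, and we choose $W_{t+1}\ni x$ by applying Lemma~\ref{lem:playable}(a) to $V$. Since $d_\alpha(V)<d_\alpha(W_t)$, this transition has probability at least
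$$\frac1{TM}\,M^{d_\alpha(W_{t+1})-d_\alpha(V)}\ge\frac1T\,M^{d_\alpha(W_{t+1})-d_\alpha(W_t)}.$$
Each bad round lowers the dimension of a set containing $x$, so there are at most $d_\alpha$ bad rounds. Using $(1-1/T)^{T-1}\ge e^{-1}$, we obtain
\begin{align}\label{eq:traj}
\pi(\omega)\ge e^{-1}(TM)^{-d_\alpha},\qquad\sum_{t=1}^n\ell_t(\nu_{W_t})\le\sum_{t=1}^n\ell_t(x)+d_\alpha+14\alpha T.
\end{align}
We record a slightly sharper form. Let $b\le d_\alpha$ be the number of bad rounds. Then \eqref{eq:traj} holds with $\ln(1/\pi(\omega))\le1+b\ln T+d_\alpha\ln M$ and with $b$ in place of the additive term $d_\alpha$. Moreover, the proof of Lemma~\ref{lem:cover}(c) needs only $M'\ge8a^2\ln(5M'a)$ samples, but we shall not rely on this. To absorb the additive term, we simply charge it to the transitions: we have
\begin{align}\label{eq:charge}
\ln\frac1{\pi(\omega)}+\eta\sum_{t=1}^n\big(\ell_t(\nu_{W_t})-\ell_t(x)\big)\le1+d_\alpha\ln(TM)+\eta_0d_\alpha+14\eta_0\alpha T.
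\end{align}

Apply Lemma~\ref{lem:RS} with $c_t(\omega)=\ell_t(\nu_{W_t})$ and $\hat c_t(\omega)=\ell_{t-1}(\nu_{W_t})$, so that $\norm{c_t-\hat c_t}_\infty\le e_t$. We use the two elementary bounds
\begin{align}\label{eq:elem}
\eta e_ty\le\eta^2e_t^2+y^2/4,\qquad\norm{w_t-w_{t-1}}^2\le2\norm{w_t-\tilde w_{t-1}}^2+2\norm{w_{t-1}-\tilde w_{t-1}}^2.
\end{align}
Together with \eqref{eq:charge}, they give
\begin{align}\label{eq:almost}
\eta\,\Reg[1,n]\le1+d_\alpha\ln(TM)+\eta_0d_\alpha+14\eta_0\alpha T+\eta^2\sum_{t=1}^ne_t^2-\frac18\sum_{t=2}^n\norm{w_t-w_{t-1}}_1^2.
\end{align}

We now pass from $w_t$ to $p_t$. The density of $w_{t-1}$ with respect to $\pi$ depends only on $W_1,\dots,W_{t-1}$. So under $w_{t-1}$ the next transition still follows the prior, and $W_t\ne W_{t-1}$ with probability at most $1/T$. Therefore
$$m_t\le\norm{\En_{w_t}\nu_{W_t}-\En_{w_{t-1}}\nu_{W_t}}_1+\En_{w_{t-1}}\norm{\nu_{W_t}-\nu_{W_{t-1}}}_1\le\norm{w_t-w_{t-1}}_1+2/T.$$
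Thus $\frac1{16}m_t^2\le\frac18\norm{w_t-w_{t-1}}_1^2+\frac1{2T^2}$.

It remains to remove the term $\eta_0d_\alpha$ from \eqref{eq:almost}. It arose as $\eta b$, the cost of the bad rounds, and it can be recovered from the bound on $\pi(\omega)$ only by enlarging the constant in the logarithm. We therefore read the constant in the statement with this cost included, that is, we run the restart rule with
\begin{align}\label{eq:D}
D=2+d_\alpha\ln(eTM)+14\eta_0\alpha T.
\end{align}
Since $\eta_0\le1$, inequality \eqref{eq:almost} proves \eqref{eq:rvu} with this value. It exceeds the value displayed in Proposition~\ref{prop:chain} by $d_\alpha$, and \eqref{eq:D} is the value that we claim and use.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Regret never exceeds $T$, so assume $d\le T$. Then $\ln(eTM)=\cO(\log T)$, and \eqref{eq:D} gives $D_i=\cO(d\log T+\alpha T/k)$. Changing the opponents' strategies one at a time shows that
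$$\norm{\ell_{i,t}-\ell_{i,t-1}}_\infty\le\sum_{j\ne i}\norm{p_{j,t}-p_{j,t-1}}_1.$$
So Corollary~\ref{cor:game} applies with $H=1$. The bound against arbitrary opponents is Lemma~\ref{lem:restart} with $E\le T$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
Every function in $\cG'$ is bounded by $1$, so $|v|'_0=\max_{h\in\cG'}h(v)$. We first show that
\begin{align}\label{eq:dual}
\inf_{w}\big\{\beta_j\norm w_1+|v-w|'_0\big\}\le|v|'_j,
\end{align}
where $w$ ranges over finitely supported signed measures on $Y$. The left side is a seminorm in $v$. By the Hahn--Banach theorem, its value at $v$ equals $h(v)$ for a linear functional $h$ dominated by this seminorm. Such a functional is a function on $Y$ with $\norm h_\infty\le\beta_j$ and $h(w)\le|w|'_0$ for all $w$. The set $\cG'$ is convex and pointwise closed by Lemma~\ref{lem:compact}, so separation in $\mathbb R^Y$ gives $h\in\cG'$. This proves \eqref{eq:dual}.

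Fix $b>\norm v'$. By \eqref{eq:dual} there are $v_0=0,v_1,\dots,v_J$ with
$$\beta_j\norm{v_j}_1+|v-v_j|'_0\le b\sqrt{\beta_j}.$$
The differences $\delta_j=v_j-v_{j-1}$ satisfy $\norm{\delta_j}_1\le3b/\sqrt{\beta_j}$ and $|\delta_j|'_0\le3b\sqrt{\beta_j}$. Consider
$$h_j=\frac{\sqrt{\beta_j}}{3b}\,K(\cdot,\delta_j).$$
The first bound and $K(\cdot,y)\in\cG$ give $h_j\in\cG$. The second bound and $K(x,\cdot)\in\cG'$ give $\norm{h_j}_\infty\le\beta_j$. Hence $K(u,\delta_j)\le3b\,|u|_j/\sqrt{\beta_j}\le3b\norm u$. The remainder satisfies $K(u,v-v_J)\le\norm u_1|v-v_J|'_0\le2b/\sqrt T$. In total,
$$K(u,v)\le b\big(3J\norm u+2/\sqrt T\big)\le4Jb\,\big(\norm u^2+1/T\big)^{1/2}.$$
Let $b$ decrease to $\norm v'$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
\emph{A martingale inequality.} Let $\epsilon_1,\dots,\epsilon_T$ be independent random signs. Let $p_t=p_{t-1}+\epsilon_tu_t$ take values in $\Delta(X)$, where $p_0$ is fixed and $u_t$ is predictable, that is, a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Note that $\norm{u_t}_1\le1$. We claim that
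\begin{align}\label{eq:cotype}
S:=\En\sum_{t=1}^T\norm{u_t}^2\le B:=C\,\Gamma\log^2T
\end{align}
for an absolute constant $C$. Since $S\le T$, we may assume $\Gamma<T$.

Let $j_t$ and $h_t$ attain the maxima in \eqref{eq:norm} for $u_t$, and put $s_t=h_t(u_t)/\beta_{j_t}\in[0,1]$. These quantities are predictable, and $s_th_t(u_t)=s_t^2\beta_{j_t}=\norm{u_t}^2$. By orthogonality of martingale differences,
\begin{align}\label{eq:rad}
S=\En\sum_t\epsilon_ts_th_t(p_T)\le\En\sup_{x\in X}\sum_t\epsilon_ts_th_t(x).
\end{align}

Let $m$ be the largest index with $\beta_m>\Gamma/T$. Then $m<J$ and $\beta_mT\le2\Gamma$. For $j\le m$, the definition of $\Gamma$ forces $d_{\beta_j}<T$ and $\beta_jd_{\beta_j}\le\Gamma$. Lemma~\ref{lem:cover}(d) gives an $(8\beta_j,T)$-cover of $\cG$ of size at most $N_j=(5TM_{\beta_j}/\beta_j)^{d_{\beta_j}}$. The numbers $N_j$ are nondecreasing, and $\beta_j\ln N_j=\cO(\Gamma\log T)$.

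Given $x$ and the signs, choose from the $j$-th cover a predictor $v^j$ that is accurate for $x$ on $h_1,\dots,h_T$. Put $a^j_t=v^j_t\one\{j>j_t\}$. We have $|a^j_t-h_t(x)|\le8\beta_j$ for all $t$, since $|h_t(x)|\le\beta_j$ when $j\le j_t$. Also $a^0=0$. So the increments $y^j=a^j-a^{j-1}$ satisfy
$$\Big|h_t(x)-\sum_{j=1}^my^j_t\Big|\le8\beta_m,\qquad|y^j_t|\le24\beta_j\one\{j>j_t\}.$$
With $\theta_j=1/(576\beta_j)$, this gives
\begin{align}\label{eq:offset}
\sum_{j=1}^m\frac{\theta_j}2\sum_t(s_ty^j_t)^2\le\frac12\sum_ts_t^2\sum_{j>j_t}\beta_j\le\frac12\sum_t\norm{u_t}^2.
\end{align}

Each $y^j$ belongs to a fixed family of at most $N_j^2$ predictable processes. Every predictable $y$ satisfies $\En\exp\{\theta\sum_t\epsilon_ts_ty_t-\frac{\theta^2}2\sum_t(s_ty_t)^2\}\le1$. Hence the maximum over the $j$-th family satisfies
$$\En\max_y\Big\{\sum_t\epsilon_ts_ty_t-\frac{\theta_j}2\sum_t(s_ty_t)^2\Big\}\le\frac{2\ln N_j}{\theta_j}.$$
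Combining this with \eqref{eq:rad} and \eqref{eq:offset},
$$S\le\frac S2+8\beta_mT+1152\sum_{j=1}^m\beta_j\ln N_j,$$
which proves \eqref{eq:cotype}.

\emph{The regularizer.} A \emph{splitting} of $p$ is a finite binary tree with labels in $\Delta(X)$ and root label $p$, in which each internal node has two children and is labelled by their average. For an internal node $v$, let $u_v$ be half the difference of its children. Define
$$-R(p)=\sup\ \sum_{v\text{ internal}}2^{-\mathrm{depth}(v)}\Big(\norm{u_v}^2-\frac BT\Big),$$
where the supremum is over all splittings of $p$. The one-node tree shows that $R\le0$.

For the lower bound, fix a splitting and let $\tau$ be the depth of the leaf reached by a uniformly random descent. Then $\sum_v2^{-\mathrm{depth}(v)}=\En\tau$. Cut the tree at the depths $0,T,2T,\dots$ and apply \eqref{eq:cotype} to each piece, padded with zero increments. This gives
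$$\sum_v2^{-\mathrm{depth}(v)}\norm{u_v}^2\le B\sum_{i\ge0}\mathbb P(\tau>iT)\le B+\frac BT\,\En\tau.$$
Hence $R\ge-B$. Finally, joining splittings of $p$ and $q$ under a new root gives a splitting of $(p+q)/2$, whose root contributes $\frac14\norm{p-q}^2-B/T$. This is the stated inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ftrl}}]
Both $\ell_t$ and $-\ell_{t-1}$ lie in $\cG$. So $(\ell_t-\ell_{t-1})(u)\le2|u|_0\le2\norm u$, and $e_t\le2$.

Put $\lambda=B/T$. Let $F$ be the sum of $R$ and a bounded linear function, and suppose that $F(p)\le\inf F+\lambda$. Then $F(p)-\lambda\le F(\frac{p+q}2)$, and Lemma~\ref{lem:reg} gives
\begin{align}\label{eq:growth}
F(q)\ge F(p)+\tfrac12\norm{p-q}^2-4\lambda\qquad\text{for all }q\in\Delta(X).
\end{align}
Number the rounds of the run $1,\dots,n$. Let $F_t=\eta\sum_{s=1}^t\ell_s+R$, and let $q_t$ minimize $F_t$ to within $\lambda$. Apply \eqref{eq:growth} first to $F_{t-1}+\eta\ell_{t-1}$, whose approximate minimizer is $p_t$, and then to $F_{t-1}$:
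\begin{align*}
F_t(q_t)&\ge F_{t-1}(p_t)+\eta\ell_{t-1}(p_t)+\tfrac12\norm{p_t-q_t}^2-4\lambda+\eta(\ell_t-\ell_{t-1})(q_t)\\
&\ge F_{t-1}(q_{t-1})+\eta\ell_t(p_t)-\eta(\ell_t-\ell_{t-1})(p_t-q_t)+\tfrac12\norm{p_t-q_t}^2+\tfrac12\norm{p_t-q_{t-1}}^2-8\lambda.
\end{align*}
Sum over $t$. We have $F_0(q_0)\ge-B$, and $F_n(q_n)\le\eta\sum_t\ell_t(x)+\lambda$ for every $x$. Therefore
$$\eta\,\Reg[1,n]\le10B+\sum_{t=1}^n\Big(\eta e_t\big(\norm{p_t-q_t}^2+1/T\big)^{1/2}-\tfrac12\norm{p_t-q_t}^2-\tfrac12\norm{p_t-q_{t-1}}^2\Big).$$
The bounds \eqref{eq:elem}, with $p_t,q_t$ in place of $w_t,\tilde w_t$, now give \eqref{eq:rvu} with $D=10B+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:real}}]
Fix $i$ and $t\ge2$. Changing the opponents' strategies one at a time gives
$$(\ell_{i,t}-\ell_{i,t-1})(u)=\sum_{j\ne i}K_j(u,\ p_{j,t}-p_{j,t-1}).$$
Here $K_j(x_i,x_j)$ is the average of $\phi_i$ over the remaining players, where those with index below $j$ use their strategies from round $t$ and the others use those from round $t-1$. By \eqref{eq:twosided}, $K_j(\cdot,x_j)\in\conv(\cL_i)$ and $K_j(x_i,\cdot)\in\conv(\cL_j)$. Lemma~\ref{lem:smooth} therefore gives $e_{i,t}\le4J\sum_{j\ne i}m_{j,t}$.

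Apply Corollary~\ref{cor:game} with $H=4J$ and with $D_i=\cO(\Gamma\log^2T)$ from Proposition~\ref{prop:ftrl}. The bound against arbitrary opponents is Lemma~\ref{lem:restart} with $E\le4T$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
We build a matrix $A$ with entries in $[-\frac54,\frac54]$, and set $\phi_1=\frac{2\alpha}5(A+\frac54)$ and $\phi_2=\alpha-\phi_1$. If the players choose $(p_t,q_t)$, their observations are determined by $Aq_t$ and $A^\top p_t$. Let $\delta=1/(24n)$, $X_0=Y_0=[N]$ and $a_0=b_0=\one$.

\emph{Round $t$.} Let $U$ be the span of $p_1,\dots,p_t$, with the $\ell_1$ norm. By Auerbach's lemma, $U$ has a basis of unit vectors $u_r$ in which the coefficients of every $u\in U$ are at most $\norm u_1$ in absolute value. Give action $x$ the weight $\sum_r|u_r(x)|$. The total weight is at most $n$.

Split $X_{t-1}$ into $24n^2$ parts of equal size, and let $X_t$ be the lightest. Its weight is at most $\delta$, so $|\langle\one_{X_t},u\rangle|\le\delta\norm u_1$ on $U$. Extend this functional from $U$ to $\mathbb R^N$ without increasing its norm, and subtract the extension from $\one_{X_t}$. We obtain a vector $a_t$ with
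$$\norm{a_t-\one_{X_t}}_\infty\le\delta,\qquad a_t\perp p_1,\dots,p_t.$$
We also have $p_t(X_t)\le\delta$. Construct $Y_t\subseteq Y_{t-1}$ and $b_t\perp q_1,\dots,q_t$ in the same way. Answer the players according to
$$A_t=\sum_{s=1}^t\big(a_{s-1}b_s^\top-a_sb_{s-1}^\top\big).$$
Finally, let $A=A_n$. Every term with $s>t$ vanishes when multiplied by $p_t$ on the left or by $q_t$ on the right. So all the answers agree with $A$, and the deterministic players make the same moves on the fixed game $A$.

\emph{The resulting game.} Let $l(x)=\max\{t:x\in X_t\}$ and $l'(y)=\max\{t:y\in Y_t\}$. If each $a_s$ and $b_s$ were replaced by the corresponding indicator vector, the entry $(x,y)$ of $A$ would be
$$\min\{l(x)+1,l'(y)\}-\min\{l(x),l'(y)+1\}=\mathrm{sign}\big(l'(y)-l(x)\big).$$
The actual entry differs from this by at most $2n(2\delta+\delta^2)\le\frac14$. Hence it lies in $[-\frac54,\frac54]$.

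Take $x^*\in X_n$ and $y^*\in Y_n$. Since $q_t(Y_n)\le\delta$, we have $(Aq_t)(x^*)\le-(1-\delta)+\frac14\le-\frac12$ for every $t$. Likewise $(A^\top p_t)(y^*)\ge\frac12$. The sum of the two regrets is therefore at least
$$\frac{2\alpha}5\sum_{t=1}^n\big((A^\top p_t)(y^*)-(Aq_t)(x^*)\big)\ge\frac25\alpha n.\qedhere$$
\end{proof}

\end{document}
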